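# Nonparametric identification of marginal treatment effects from pairs of relatives when the genetic instrument is an unobserved Gaussian liability

Claude

*Autonomous unpublished manuscript*

## Abstract

Genetic risk scores capture little of the heritable variation in behaviours such as heavy drinking, so marginal treatment effect (MTE) analyses based on them rely on extrapolation. We show that the full liability can serve as an instrument without being measured. The data are the treatments, outcomes and relatedness of pairs of relatives. We assume that the two liabilities are bivariate normal with a correlation that is affine in relatedness, that the relatives' resistances to treatment are independent, and that relatedness varies, if only over a short interval. The propensity score and the MTE are nonparametric.

Under an exclusion restriction, the data determine the law of treatment and outcome given liability up to one mirror image, which reverses the MTE curve. The mirror image is ruled out exactly when some level of liability more than doubles the probability of some event. We then let untreated outcomes depend polynomially on genetic values and arbitrarily on the family environment, with gains independent of liability. The whole MTE curve remains identified if there are no always-takers or never-takers and prevalence is not one half. Under a completeness condition, identical and fraternal twins suffice. The proofs rest on an uncertainty principle for the Hermite coefficients of bounded functions. We give a consistent estimator under boundedness conditions, and show that finite smoothness of the MTE permits only logarithmic rates.

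## 1 Introduction

Whether the people most inclined to drink heavily are also the most harmed by drinking matters for the targeting of public health policy. The marginal treatment effects framework (MTE; Heckman and Vytlacil, 1999, 2005) addresses such questions by tracing the effect of treatment across levels of unobserved resistance to it. It can do so only over the range in which an instrument moves the probability of treatment.

Patel, DiTraglia and Burgess (2026) brought this framework to Mendelian randomization, using a score of 93 variants to study heavy drinking and blood pressure. Their central difficulty is that few people are genetic compliers. Their reported F-statistic implies that the score explains under 1% of the variation in consumption. Population effects must then be extrapolated with a polynomial model, and conventional inference can be unreliable (Ren, 2025).

Genetic influence on drinking is much larger than the part that is measured. Twin and adoption studies put the heritability of alcohol use disorders near one half (Verhulst et al., 2015). This suggests asking whether the whole genetic liability can be used as the instrument, although it is never observed.

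Quantitative genetics already learns about unobserved liabilities by comparing the resemblance of relatives with their relatedness (Falconer, 1965; Visscher et al., 2006; Young et al., 2018). For binary traits this is usually done under a probit model (Golan et al., 2014). Causal versions of the twin design are linear, and either restrict confounding or add a measured score (Heath et al., 1993; Minică et al., 2018). Outside genetics, Ebbes et al. (2005) use a discrete latent instrument in a linear model. Pan et al. (2024) identify MTEs without an instrument from nonlinearity in observed covariates.

General identification theorems for latent variables use three measurements (Hu and Schennach, 2008; Allman et al., 2009). Two are typically too few (Hall and Zhou, 2003), unless there is special structure such as a translation model (Gassiat and Rousseau, 2016). A pair of relatives provides only two. We show that two are enough when the liabilities are Gaussian and their correlation varies.

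The obstacle is one of signs. Resemblance between relatives reveals the *squares* of the Hermite coefficients of the propensity score, which appears to leave infinitely many signs unknown. We prove that, because probabilities are bounded, at most one unknown sign remains. That sign is the direction of selection on gains, and we characterize when the data determine it. We then allow for polynomial pleiotropy and family confounding, and treat the classical twin design.

These are mainly identification results. They use an exactly Gaussian liability, and we do not claim that current samples are large enough to exploit them nonparametrically. Proofs are collected in the Supplementary Material.

## 2 Model and Estimands

### 2.1 Model

Consider a pair of relatives $i=1,2$ with observed relatedness $R\in[0,1]$. Each has a binary treatment $A_i$, integrable potential outcomes $Y_i(0)$ and $Y_i(1)$, a gain $\Delta_i=Y_i(1)-Y_i(0)$, and an observed outcome $Y_i=Y_i(A_i)$. All statements can be read as conditional on covariates such as sex. Treatment choice follows the generalized Roy model
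$$A_i=I\{L_i>T_i\},\tag{1}$$
where both the liability $L_i$ and the resistance $T_i$ are unobserved.

The resistances have a common unknown law on $[-\infty,\infty]$, with positive mass on $\mathbb R$ and no finite atoms. The values $-\infty$ and $+\infty$ represent always-takers and never-takers. We call those with finite $T$ *compliers*.

**Assumption 1 (Gaussian liabilities).** Given $R=r$, the pair $(L_1,L_2)$ is standard bivariate normal with correlation
$$\rho(r)=1-\lambda(1-r)$$
for an unknown $\lambda\in(0,1]$.

With $\lambda=1$ this is the infinitesimal model of additive inheritance (Barton et al., 2017), and $L$ is the ideal genetic score. With $\lambda<1$ the liability also includes a Gaussian family component.

We say that relatedness is *rich* if the support of $R$ has a limit point in $[0,1)$. The realized genome sharing of full siblings, which varies continuously around one half, is an example.

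We work under one of two further assumptions. The first is the usual exclusion restriction, together with independence between relatives.

**Assumption 2 (Exclusion).** The vectors $(T_i,Y_i(0),Y_i(1))$, $i=1,2$, are independent, identically distributed, and independent of $(R,L_1,L_2)$.

Exclusion is demanding when the instrument aggregates the whole genome. The second assumption is weaker.

**Assumption 3 (Polynomial direct effects).**

(i) The three vectors $(R,L_1,L_2)$, $T_1$ and $(T_2,\Delta_2)$ are mutually independent.

(ii) The function $q(r)=E[A_1Y_2(0)\mid R=r]$ is a polynomial, of unknown degree.

The leading example is what we call an *ACE structure*, after the additive genetic, common and individual components of twin models. Given $R=r$, let $\boldsymbol G_1,\boldsymbol G_2$ be jointly Gaussian vectors of genetic values, each $N(0,I_d)$, with cross-covariance $rI_d$. Let $W$ be an arbitrary family environment that includes a standard normal variable $C$, and let $E_1,E_2$ be identically distributed individual environments. Take $W$, $E_1$, $E_2$ and $(R,\boldsymbol G_1,\boldsymbol G_2)$ to be independent. Suppose that, with the same functions for both relatives:

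- $L_i=\sqrt\lambda\,G_{i1}+\sqrt{1-\lambda}\,C$, and $T_i$ is a function of $E_i$;
- $\Delta_i$ is a function of $(E_i,G_{i2},\dots,G_{id})$;
- $Y_i(0)$ is a polynomial in $\boldsymbol G_i$ whose coefficients are integrable functions of $(W,E_i)$.

Assumptions 1 and 3(i) are immediate. For 3(ii), condition on $\boldsymbol G_1$ and the environments, which determine $A_1$. Then $\boldsymbol G_2\sim N(r\boldsymbol G_1,(1-r^2)I_d)$, whose moments are polynomials in $r$.

An ACE structure permits any genetic correlation between liability and the untreated outcome, together with family and individual confounding. It also lets $Y_i(0)$ depend polynomially on the continuous exposure $L_i-T_i$, a concern with dichotomized exposures raised by Burgess and Labrecque (2018). It does not permit gains to depend on the liability.

### 2.2 Marginal Treatment Effects and Target Estimands

Define the propensity score and the cumulative gain by
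$$\pi(l)=P(T<l),\qquad m(l)=E[\Delta\, I\{T<l\}].$$
Let $p_-$ and $p_+$ be the limits of $\pi$ at $-\infty$ and $+\infty$, and let $\bar p=P(A=1)$ be the prevalence. For compliers put $V=\pi(T)$. The MTE is $\theta_{\rm MTE}(v)=E[\Delta\mid V=v]$, defined for almost every $v\in(p_-,p_+)$. It is determined by $\pi$ and $m$ through
$$m(l')-m(l)=\int_{\pi(l)}^{\pi(l')}\theta_{\rm MTE}(v)\,dv.\tag{2}$$

If everyone is a complier, the average treatment effect and the average effects on the treated and the untreated are
$$\theta_{\rm ATE}=m(\infty),\qquad \theta_{\rm ATT}=\frac{E[m(L)]}{\bar p},\qquad \theta_{\rm ATU}=\frac{m(\infty)-E[m(L)]}{1-\bar p}.\tag{3}$$
The average selection on gains is $\theta_{\rm ASG}=\theta_{\rm ATT}-\theta_{\rm ATU}$. These are the four target estimands of Patel et al. (2026).

A quantity is *identified* if it has the same value in all models that satisfy the numbered assumptions in force and give the same law of the data.

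## 3 Identification

### 3.1 Relatedness as a Source of Variation

Relatedness does not change anyone's probability of treatment, but it changes the probability that both relatives are treated. Write
$$c(r)=E[A_1A_2\mid R=r],\qquad y(r)=E[A_1Y_2\mid R=r].$$
Let $H_\rho(s,t)=P(L_1>s,L_2>t)$ at correlation $\rho$, and let $\phi_\rho$ be the corresponding density. Plackett's (1954) identity is $\partial H_\rho/\partial\rho=\phi_\rho$. Under Assumptions 1 and 2 it gives, for $r<1$,
$$\frac{y'(r)}{c'(r)}=\frac{E[\Delta_2\,\phi_{\rho(r)}(T_1,T_2)]}{E[\phi_{\rho(r)}(T_1,T_2)]}.$$
This is the average effect in pairs where both relatives are at the margin of treatment.

For example, if $T\sim N(t_0,s^2)$, the resistance of such marginal people has mean $t_0(1+\rho)/(1+\rho+s^2)$. Relatedness therefore moves the margin along the MTE curve, unless $t_0=0$, that is, unless prevalence is one half. In general the weights are unknown, because the law of $T$ is unknown. The results below recover both the weights and the curve.

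### 3.2 Identification under Exclusion

The first theorem concerns any vector $O_i$ of observed phenotypes. Let $P_l$ be its law given $L_i=l$, and let $\bar P$ be its marginal law. Define the *mirror image*
$$P^\dagger_l=2\bar P-P_{-l}.$$

**Theorem 1 (The identified set).** *Let Assumption 1 hold and let relatedness be rich.*

*(i) Suppose that $O_1,O_2$ are independent given $(R,L_1,L_2)$, with laws $P_{L_1},P_{L_2}$, and that $P_l$ is not almost everywhere constant. Then $\lambda$ is identified. Any other such model with the same law of $(R,O_1,O_2)$ has, for almost every $l$, one of the four kernels*
$$P_l,\qquad P_{-l},\qquad 2\bar P-P_l,\qquad P_l^\dagger .$$

*(ii) Under Equation (1) and Assumption 2, take $O=(A,Y)$. If $P_l(B)>2\bar P(B)$ for some $l$ and some event $B$, then the kernel $P_l$, the propensity score and the MTE are identified. Otherwise the identified set of kernels is exactly $\{P,P^\dagger\}$. The mirror image has*
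$$\pi^\dagger(l)=2\bar p-\pi(-l),\qquad \theta^\dagger_{\rm MTE}(v)=\theta_{\rm MTE}(2\bar p-v).\tag{4}$$

*(iii) Suppose in addition that everyone is a complier. Then the MTE is identified on $(0,1)$, unless $\bar p=1/2$ and $A$ is independent of each of $Y(0)$ and $Y(1)$. The ATE, ATT, ATU and ASG are identified without exception.*

Pairs of relatives thus reveal what one would learn from measuring the ideal score, apart from at most one binary ambiguity. By Equation (4), the ambiguity exchanges an increasing MTE with a decreasing one.

The ambiguity can occur for any shape of MTE. Let compliers, always-takers and never-takers each form a third of the population, with the same law of potential outcomes in the three groups. Then $P_l\le2\bar P$ for every $l$, and no amount of pair data separates $P$ from $P^\dagger$. On the other hand, it disappears if high liability more than doubles the probability of heavy drinking.

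The key step is Lemma 1 in the Supplementary Material: *two non-constant bounded functions that are both even, or both odd, cannot have disjoint sets of nonzero Hermite coefficients.* It is close in spirit to Hardy's (1933) uncertainty principle. Its proof combines Stein's (1972) integral operator with the Mellin transform of a product (Epstein, 1948). We do not know of an earlier statement of it.

### 3.3 Identification under Pleiotropy and Family Confounding

When exclusion fails, the resemblance between the two outcomes is contaminated by direct genetic and family effects. The next result uses only the prevalence and the curves $c$ and $y$.

**Theorem 2 (Identification with polynomial direct effects).** *Let Equation (1) and Assumptions 1 and 3 hold, and let relatedness be rich. Then $\bar p$, $c$ and $y$ identify the following.*

*(i) They identify $\lambda$, the share of compliers, and the average effect among compliers.*

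*(ii) If $\pi(l)+\pi(-l)$ is not constant, they identify $(\pi,\theta_{\rm MTE})$ up to the mirror image in Equation (4).*

*(iii) If $p_+>2\bar p$ or $1-p_->2(1-\bar p)$, they identify $\pi$ and $\theta_{\rm MTE}$.*

*In particular, if everyone is a complier, the ATE is identified. If also $\bar p\ne1/2$, then the MTE on $(0,1)$, the ATT, the ATU and the ASG are identified.*

In a linear twin model, a causal path cannot be separated from simultaneous genetic, family and individual confounding. Here the separation is possible because a binary treatment contributes a bounded function $m$ of liability, whereas direct effects are polynomial. This is a form of identification at infinity, and the polynomial restriction is a substantive assumption.

### 3.4 The Classical Twin Design

Twin registries offer only $R=1$ and $R=1/2$. Richer phenotypes can make up for this. Call $O$ *complete* for a latent variable $U$ if every square-integrable $g$ with $E[g(U)\mid O]=0$ satisfies $g(U)=0$ almost surely. As usual, the same model is assumed for identical and fraternal twins.

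**Theorem 3 (Identical and fraternal twins).** *Let Assumption 1 hold, and let $R$ take only the values $1/2$ and $1$, each with positive probability.*

*(i) The conclusions of Theorem 1(i) hold among the models described there in which $O$ is complete for $L$.*

*(ii) Consider the models satisfying Equation (1) and Assumption 2 in which $T$ is finite with support $\mathbb R$, and in which every bounded $g$ with $E[g(T)\mid Y(1)]=0$ satisfies $g(T)=0$. Among these, the twins' treatments and outcomes identify the MTE on $(0,1)$ and all four target estimands, at any prevalence.*

*(iii) Consider the ACE structures with an observed vector $O_i$ that contains $(A_i,Y_i)$, is a function of $(\boldsymbol G_i,W,E_i)$, and is complete for $(\boldsymbol G_i,W)$. Among these, twin data identify everything listed in Theorem 2, under the conditions given there on $\pi$.*

In part (ii), confounding itself supplies the extra information. For example, let $Y(1)=\alpha+\zeta V+\varepsilon$, with $\zeta\ne0$ and $\varepsilon$ Gaussian and independent of $T$. This is the form of outcome model simulated by Patel et al. (2026). If $E[g(T)\mid Y(1)]=0$, then $E[g(T)e^{iu\zeta V}]=0$ for all $u$, so $g(T)=0$. The condition in part (iii) is much stronger, since it needs phenotypes that reflect every latent factor.

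## 4 Estimation

Suppose that we observe $n$ independent pairs. Let $F$ be the law of $T$, and put $N(dt)=E[\Delta\,I\{T\in dt\}]$. Then
$$\bar p=\int P(L>t)\,F(dt),\qquad c(r)=\iint H_{\rho(r)}\,dF\,dF,\qquad y(r)=q(r)+\iint H_{\rho(r)}\,dF\,dN.\tag{5}$$

Fix a bound $b$ and a degree $D$. Let $\eta=(\lambda,F,N,q)$ range over all values for which:

- $\lambda\in[0,1]$;
- $F$ is a probability measure on $[-\infty,\infty]$;
- $N$ is a signed measure with $|N|\le bF$;
- $q$ has degree at most $D$ and coefficients in $[-b,b]$.

Use Equation (5) to define $\bar p_\eta$, $c_\eta$ and $y_\eta$. Let $\widehat\eta$ minimize the sample mean of
$$(A_1-\bar p_\eta)^2+\{A_1A_2-c_\eta(R)\}^2+\{A_1Y_2-y_\eta(R)\}^2,$$
and put $\widehat\theta_{\rm MTE}=(d\widehat N/d\widehat F)\circ\widehat F^{-1}$. No bandwidth is required.

**Proposition 1 (Consistency).** *Under the assumptions of Theorem 2, suppose that everyone is a complier, $\bar p\neq1/2$, $E[Y_2^2]<\infty$, and the true $\eta$ lies in the set above. Then, almost surely,*
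$$\sup_{0\le v\le1}\Big|\int_0^v(\widehat\theta_{\rm MTE}-\theta_{\rm MTE})\Big|\to0,$$
*and the plug-in estimates of the four target estimands converge to their true values.*

With a probit first stage and a polynomial MTE, estimation reduces to two familiar steps. First, fit a bivariate probit to $(A_1,A_2)$, with a correlation that is affine in $R$. Second, regress $A_1Y_2$ on $1,R,\dots,R^D$ and on the fitted values of
$$x_j(R)=E[A_1A_2V_2^j\mid R],\qquad j=0,\dots,S.$$

**Proposition 2 (Polynomial MTE).** *Under the assumptions of Theorem 2, suppose that $R\le\bar r<1$, $E[Y_2^2]<\infty$, and $T\sim N(t_0,s^2)$ with $t_0\ne0$ and $s>0$. Suppose that the MTE and $q$ are polynomials of degrees at most $S$ and $D$. Then the fitted coefficients of $x_0,\dots,x_S$ are $\sqrt n$-consistent and asymptotically normal for the coefficients of the MTE.*

Without such restrictions the problem is severely ill-posed, even when the first stage is known.

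**Proposition 3 (A logarithmic lower bound).** *Fix $\lambda$, a normal law for $T$, a law for $R$ on $[0,\bar r]$ with $\bar r<1$, an integer $k\ge1$, and $v\in(0,1)$. Consider the models satisfying Assumptions 1 and 2 in which $|Y|\le1$, and in which $t\mapsto E[\Delta\mid T=t]$ and its first $k$ derivatives are bounded by one. The minimax mean absolute error for $\theta_{\rm MTE}(v)$ over these models is at least a positive constant times $(\log n)^{-k/2}$ for large $n$.*

## 5 Conclusion

The scarcity of genetic compliers reflects how little of the genetic liability is measured. We have shown that, in a Gaussian liability model, measuring it is not necessary for identification.

There are three main findings. First, under exclusion and rich relatedness, pairs of relatives determine the Roy model's law of treatment and outcome given liability, up to a mirror image whose existence we characterize exactly. Second, the MTE remains identified under polynomial pleiotropy and family confounding, provided that liability can more than double the prevalence of treatment or of non-treatment. Third, completeness reduces the required variation in relatedness to that of a twin study.

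Several restrictions remain. The family environment may affect choice only through the Gaussian liability, gains may not depend on that liability, and one relative's treatment may not affect the other. We have not established rates for the nonparametric estimator, and Proposition 3 shows that they can be slow. Applications will probably need parametric working models. Our results show that, under the stated assumptions, the probit link and the polynomial MTE in such models are not what identifies the effects.

# Supplementary Material

## Notation and Preliminaries

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Let $He_k=(-1)^k\phi^{(k)}/\phi$ be the Hermite polynomials, and for bounded measurable $f$ put
$$f_k=E[f(L)He_k(L)]/\sqrt{k!}.$$
These coefficients determine $f$ almost everywhere, and equalities between functions are understood in that sense.

Mehler's formula states that, for a standard bivariate normal pair with correlation $\rho$,
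$$E[f(L_1)g(L_2)]=\sum_{k\ge0}f_kg_k\,\rho^k.\tag{S1}$$
The series is continuous on $[-1,1]$ and analytic on $(-1,1)$. By continuity, two curves of this form in $\rho(r)$ that agree for almost every value of $R$ agree on its support.

Write $f^\dagger(l)=2f_0-f(-l)$. This operation changes the sign of $f_k$ for even $k\ge2$, and preserves all other coefficients. Tildes denote a second model.

## Useful Lemmas

**Lemma 1.** *Let $f$ and $g$ be bounded and measurable, and fix a parity. Suppose that $f_kg_k=0$ for all sufficiently large $k$ of that parity. Then either $f_k=0$ for every $k\ge1$ of that parity, or $g_k=0$ for every $k\ge1$ of that parity.*

*Proof.* We first express the coefficients as moments. Define
$$f^*(x)=\frac1{\phi(x)}\int_x^\infty\{f(t)-f_0\}\phi(t)\,dt=-\frac1{\phi(x)}\int_{-\infty}^x\{f(t)-f_0\}\phi(t)\,dt.$$
Then $|f^*(x)|\le2\|f\|_\infty\Phi(-|x|)/\phi(x)$, which is $O\{(1+|x|)^{-1}\}$. Hence $f^*\in L^2(\mathbb R)$.

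Since $He_{k+1}'=(k+1)He_k$, integration by parts gives
$$\int f^*He_k\,\phi=\frac1{k+1}\int f\,He_{k+1}\,\phi,\qquad k\ge0.$$
The Fourier transform of $He_k\phi$ is a nonzero multiple of $u^ke^{-u^2/2}$. Let $a(u)$ be $e^{-u^2/2}$ times the Fourier transform of $f^*$. By Parseval's identity, $f_{k+1}$ is a nonzero multiple of $\int u^ka(u)\,du$. By the Cauchy–Schwarz inequality,
$$\int|a(u)|e^{u^2/4}\,du<\infty.$$
Define $b$ from $g$ in the same way.

Let $j\in\{0,1\}$ be such that $j+1$ has the given parity. For $u>0$ put $a_j(u)=a(u)+(-1)^ja(-u)$, and define $b_j$ likewise. By hypothesis there is an integer $K\ge1$, with $K\equiv j$ modulo 2, such that
$$\int_0^\infty\!\!\int_0^\infty(uv)^{K+2\ell}\,a_j(u)b_j(v)\,du\,dv=0,\qquad \ell=0,1,2,\dots\tag{S2}$$

Let $\sigma$ be the image on $(0,\infty)$ of the complex measure $(uv)^Ka_j(u)b_j(v)\,du\,dv$ under the map $(u,v)\mapsto uv$. Because $uv\le(u^2+v^2)/2$,
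$$(uv)^Ke^{uv/4}\le\text{const}\cdot e^{(u^2+v^2)/4}.$$
Therefore $\int e^{w/4}\,|\sigma|(dw)<\infty$.

It follows that $x\mapsto\int\cos(xw)\,\sigma(dw)$ is holomorphic on the strip $|\operatorname{Im}x|<1/4$. All its derivatives at zero vanish by (S2), so it vanishes on the real line. The symmetrization of $\sigma$ thus has zero Fourier transform, and so $\sigma=0$.

Integrating $w^{iz}$ against $\sigma$ now gives, for every real $z$,
$$\int_0^\infty u^{K+iz}a_j(u)\,du\;\cdot\int_0^\infty v^{K+iz}b_j(v)\,dv=0.$$
Both factors are holomorphic on $|\operatorname{Im}z|<1$, so one of them, say the first, vanishes identically. That factor is the Fourier transform of the integrable function $x\mapsto e^{(K+1)x}a_j(e^x)$. Hence $a_j=0$, and $f_{k+1}=0$ for every $k\ge0$ with $k\equiv j$ modulo 2. ∎

**Lemma 2.** *Let $f,\tilde f$ be bounded, let $\lambda,\tilde\lambda\in(0,1]$, and suppose that*
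$$\sum_{k\ge1}f_k^2\,\rho(r)^k=\sum_{k\ge1}\tilde f_k^2\,\tilde\rho(r)^k$$
*on a subset of $[0,1]$ with a limit point in $[0,1)$.*

*(a) If $f$ is not constant, then $\tilde\lambda=\lambda$.*

*(b) If $\tilde\lambda=\lambda$, then for each parity there is a sign $\epsilon$ such that $\tilde f_k=\epsilon f_k$ for all $k\ge1$ of that parity.*

*Proof.* (a) The left side is positive for $r>0$, so $\tilde f$ is not constant either. By symmetry we may suppose that $\lambda\ge\tilde\lambda$. Both sides are analytic on the interval $1-2/\lambda<r<1$, which contains $[0,1)$, so they agree throughout it. At $r=1-1/\lambda$ we have $\rho=0$ and $\tilde\rho=1-\tilde\lambda/\lambda\ge0$. The left side is then zero, and the right side is zero only if $\tilde\lambda=\lambda$.

(b) Comparing power series gives $(\tilde f_k-f_k)(\tilde f_k+f_k)=0$ for all $k\geq1$. Apply Lemma 1 to $\tilde f-f$ and $\tilde f+f$. ∎

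**Lemma 3.** *Let $\pi,\tilde\pi$ be bounded and nondecreasing, with $\pi$ not constant and $\tilde\pi_0=\pi_0$. Let $m,\tilde m$ be bounded, let $q,\tilde q$ be polynomials, and let $\lambda,\tilde\lambda\in(0,1]$. Suppose that the curves*
$$c(r)=\sum_{k\ge0}\pi_k^2\,\rho(r)^k,\qquad y(r)=q(r)+\sum_{k\ge0}\pi_km_k\,\rho(r)^k\tag{S3}$$
*agree with their counterparts on a subset of $[0,1]$ with a limit point in $[0,1)$. Then $\tilde\lambda=\lambda$, $\tilde\pi\in\{\pi,\pi^\dagger\}$, and $m$ and $\tilde m$ have the same odd part. If $\pi\ne\pi^\dagger$, then $\tilde m-m$ is constant when $\tilde\pi=\pi$, and $\tilde m-m^\dagger$ is constant when $\tilde\pi=\pi^\dagger$.*

*Proof.* Lemma 2 gives $\tilde\lambda=\lambda$ and a sign for each parity. Monotonicity gives $\pi_1>0$ and $\tilde\pi_1\ge0$, so the odd sign is positive. Hence $\tilde\pi$ is $\pi$ or $\pi^\dagger$.

The two series in $y$ differ by a polynomial in $\rho$. Thus $\pi_km_k=\tilde\pi_k\tilde m_k$ for all large $k$. Put $g=\tilde m-m$ if $\tilde\pi=\pi$, and $g=\tilde m-m^\dagger$ otherwise. In both cases $g$ is bounded, and $\pi_kg_k=0$ for all large $k$.

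Since $\pi_1\neq0$, Lemma 1 shows that every odd coefficient of $g$ vanishes. If $\pi\ne\pi^\dagger$, then $\pi_k\ne0$ for some even $k\ge2$. Lemma 1 then shows that $g$ is constant. ∎

The next lemma recovers a semigroup from one of its members, an idea used for diffusions by Hansen et al. (1998).

**Lemma 4.** *Let $\boldsymbol G_1,\boldsymbol G_2$ be jointly Gaussian, each $N(0,I_d)$ with $d\ge1$, with cross-covariance $\rho I_d$, and independent of $W$. Given these variables, let $O_1,O_2$ be independent with laws $Q(\cdot\mid\boldsymbol G_i,W)$. Write $\Pi_\rho$ for the law of $(O_1,O_2)$.*

*Consider two such models, in each of which $O$ is complete for $(\boldsymbol G,W)$. Suppose that $\Pi_1=\tilde\Pi_1$ and $\Pi_{\rho_0}=\tilde\Pi_{\tilde\rho_0}$ for some $\rho_0,\tilde\rho_0\in(0,1)$. Then $\rho_0=\tilde\rho_0$, and $\Pi_\rho=\tilde\Pi_\rho$ for every $\rho\in[0,1]$.*

*Proof.* Let $\mathcal H=L^2(\boldsymbol G,W)$, and define $\Lambda:L^2(\bar P)\to\mathcal H$ by $\Lambda\psi=E[\psi(O)\mid\boldsymbol G,W]$. Its adjoint $g\mapsto E[g\mid O]$ is injective by completeness, so $\Lambda$ has dense range.

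Decompose $\mathcal H=\bigoplus_k\mathcal H_k$ by Hermite degree in $\boldsymbol G$, and let $M_\rho$ multiply $\mathcal H_k$ by $\rho^k$. The multivariate form of (S1) gives
$$\int\psi\otimes\psi'\,d\Pi_\rho=\langle\Lambda\psi,M_\rho\Lambda\psi'\rangle.$$

Equality of the laws at $\rho=1$ shows that the marginals agree and that $\Lambda\psi\mapsto\tilde\Lambda\psi$ is a well-defined isometry. Both ranges are dense, so it extends to a unitary map $J:\mathcal H\to\tilde{\mathcal H}$. The second equality of laws gives $JM_{\rho_0}J^{-1}=\tilde M_{\tilde\rho_0}$.

The largest eigenvalues below one must agree, so $\rho_0=\tilde\rho_0$. The eigenspaces must correspond, so $J\mathcal H_k=\tilde{\mathcal H}_k$ for every $k$. Hence $JM_\rho J^{-1}=\tilde M_\rho$ for every $\rho$, and the displayed inner products agree. ∎

## Proof of Theorem 1

**(i)** For bounded measurable $\psi$, put $f^\psi(l)=\int\psi\,dP_l$. The marginal law of $O$ determines $f_0^\psi$. By (S1),
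$$\operatorname{cov}\{\psi(O_1),\psi(O_2)\mid R=r\}=\sum_{k\ge1}(f_k^\psi)^2\rho(r)^k.$$
Some $f^\psi$ is not constant, so Lemma 2(a) identifies $\lambda$.

Fix a parity. By Lemma 2(b), each $\psi$ satisfies $\tilde f_k^\psi=f_k^\psi$ for all $k\ge1$ of that parity, or $\tilde f_k^\psi=-f_k^\psi$ for all such $k$. Each alternative defines a linear subspace of functions $\psi$. A vector space is not the union of two proper subspaces, so one sign works for all $\psi$.

There are four choices for the pair of signs, and they give the four stated kernels. Applying this to the indicators of a countable generating algebra gives equality of the kernels outside one null set of $l$.

**(ii)** The kernels $P_{-l}$ and $2\bar P-P_l$ have a nonincreasing, non-constant propensity score, so they contradict Equation (1). This leaves $P$ and $P^\dagger$. Since $T$ has no finite atoms, $P_l(B)$ is continuous in $l$. Thus $P^\dagger$ is nonnegative only if $P_l\le2\bar P$ for every $l$.

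The kernel determines $\pi$. It also determines $E[Y\mid L=l]=E[Y(0)]+m(l)$, and hence the MTE by Equation (2). Under $P^\dagger$ the functions $\pi$ and $m$ become $\pi^\dagger$ and, up to a constant, $m^\dagger$. Substituting $v\mapsto2\bar p-v$ in Equation (2) gives Equation (4).

Conversely, suppose that $P_l\le2\bar P$ for every $l$. The inequality passes to the setwise limits $P_{-\infty}$ and $P_{+\infty}$. Build a population from three parts:

- compliers, with the law of $(-T,Y(0),Y(1))$ restricted to $\{|T|<\infty\}$;
- always-takers, with $Y(0)=0$ and with $Y(1)$ distributed according to the measure $(2\bar P-P_{+\infty})(A=1,Y\in\cdot)$;
- never-takers, with $Y(1)=0$ and with $Y(0)$ distributed according to the measure $(2\bar P-P_{-\infty})(A=0,Y\in\cdot)$.

Their masses are $p_+-p_-$, $2\bar p-p_+$ and $1-2\bar p+p_-$, which sum to one. Given liability $l$, the probability of $\{A=1,Y\in B\}$ in this population is
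$$(2\bar P-P_{+\infty})(A=1,Y\in B)+P\{-l<T<\infty,\ Y(1)\in B\}=P_l^\dagger(A=1,Y\in B).$$
The calculation for $A=0$ is the same. So $P^\dagger$ arises from a Roy model satisfying Assumption 2. It gives the same pair law as $P$ by (S1), because $f_k^\dagger g_k^\dagger=f_kg_k$ for every $k$.

**(iii)** Suppose that $T$ is finite and that $P_l\le2\bar P$ for every $l$. Letting $l\to\pm\infty$ gives
$$P\{Y(a)\in B\}\le2P\{Y(a)\in B,\ A=a\},\qquad a=0,1.$$
Taking $B=\mathbb R$ forces $\bar p=1/2$. The two sides are then measures of equal mass, so they are equal. Hence $A$ is independent of each potential outcome. Outside this case, part (ii) and Equation (3) give identification.

In the exceptional case, any model that fits the data has kernel $P$ or $P^\dagger$. It therefore has only compliers, and its kernel is bounded by $2\bar P$. By the same argument its treatment is independent of each potential outcome. Its ATE, ATT and ATU all equal $E[Y\mid A=1]-E[Y\mid A=0]$, and its ASG is zero. ∎

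## Proof of Theorem 2

By Assumption 3(i),
$$E[A_1A_2\mid R,L_1,L_2]=\pi(L_1)\pi(L_2),\qquad E[A_1A_2\Delta_2\mid R,L_1,L_2]=\pi(L_1)m(L_2).$$
Moreover $|m|\le E|\Delta|$ and $\pi_0=\bar p$. Since $Y_2=Y_2(0)+A_2\Delta_2$, the curves $c$ and $y$ have the form (S3), and Lemma 3 applies.

**(i)** The share of compliers is $\pi(\infty)-\pi(-\infty)$, and their total gain is $m(\infty)-m(-\infty)$. These depend only on the odd parts of $\pi$ and $m$, which are identified.

**(ii)** The hypothesis says that $\pi\neq\pi^\dagger$. Lemma 3 and Equation (2) give the result.

**(iii)** The limits of $\pi^\dagger$ are $2\bar p-p_+$ and $2\bar p-p_-$. By hypothesis, one of them lies outside $[0,1]$. Hence $\pi^\dagger\ne\pi$ and $\tilde\pi\ne\pi^\dagger$. Lemma 3 gives $\tilde\pi=\pi$, with $\tilde m-m$ constant.

Finally, suppose that everyone is a complier. By part (i), this is also true in any model that fits the data, and the ATE is identified. If $\bar p\ne1/2$, then $p_-=0$ and $p_+=1$ satisfy the condition in part (iii). Since $m(-\infty)=\tilde m(-\infty)=0$, we have $\tilde m=m$, and Equation (3) applies. ∎

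## Proof of Theorem 3

**(i)** Apply Lemma 4 with $\boldsymbol G=L$, constant $W$, and $\rho_0=1-\lambda/2$. The two models have the same $\lambda$ and the same pair law at every correlation in $[0,1]$. They would therefore give the same data if $R$ were uniform on $[0,1]$, and Theorem 1(i) applies.

**(ii)** We check that $(A,Y)$ is complete for $L$. Let $g$ be square-integrable with $E[g(L)\mid A,Y]=0$, and put $\bar g(t)=\int_t^\infty g\phi$. This function is bounded and continuous. For every bounded $\psi$,
$$0=E[g(L)A\,\psi(Y)]=E[\bar g(T)\,\psi(Y(1))].$$
By hypothesis, $\bar g(T)=0$ almost surely. Since $T$ has support $\mathbb R$, we get $\bar g\equiv0$, and so $g=0$.

As in part (i), the twin data now determine the pair law at every relatedness, so Theorem 1(iii) applies. Its exceptional case would give $E[\Phi(-T)-1/2\mid Y(1)]=0$. That would imply $T=0$ almost surely, which is impossible.

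**(iii)** Lemma 4, with $\rho_0=1/2$, shows that twin data determine the pair law at every $r\in[0,1]$. In particular, they determine $\bar p$, $c$ and $y$. An ACE structure satisfies Assumptions 1 and 3 for any law of $R$, so Theorem 2 applies. ∎

## Proof of Proposition 1

Give $F$ and $N$ the topology of weak convergence on the compact space $[-\infty,\infty]$. The constraint $|N|\le bF$ says that the measures $bF\pm N$ are nonnegative, which is a closed condition. The parameter set is therefore compact and metrizable.

The function $H_\rho(s,t)$ is jointly continuous on $[0,1]\times[-\infty,\infty]^2$. So the loss is continuous in $\eta$, and it is dominated by a multiple of $1+Y_2^2$. By the uniform law of large numbers, almost surely every limit point of $\widehat\eta$ minimizes the expected loss.

Any such minimizer $\tilde\eta$ reproduces $\bar p$, and reproduces $c$ and $y$ on the support of $R$. It has $\tilde\lambda>0$, because the true curve $c$ is strictly increasing. Apply Lemma 3 with $\tilde\pi(l)=\tilde F[-\infty,l)$ and $\tilde m(l)=\tilde N[-\infty,l)$.

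Since $\pi^\dagger$ leaves $[0,1]$, we obtain $\tilde F=F$, with $\tilde m-m$ constant. The bound $|\tilde N|\le bF$ rules out mass at $\pm\infty$, so $\tilde N=N$. Hence $(\widehat F,\widehat N)\to(F,N)$ weakly, almost surely. The target estimands are continuous functions of integrals of $1$ and $\Phi$ against these measures, so they converge.

The function $\widehat\Theta(v)=\int_0^v\widehat\theta_{\rm MTE}$ is $b$-Lipschitz and satisfies $\widehat\Theta(\widehat F[-\infty,t])=\widehat N[-\infty,t]$. Since $F$ has no atoms, both distribution functions in this identity converge at every $t$, and the values of $F[-\infty,t]$ fill $(0,1)$. This gives pointwise convergence of $\widehat\Theta$, and the Lipschitz bound makes it uniform. ∎

## Proof of Proposition 2

The treatments follow a bivariate probit with threshold $t_0/\sqrt{1+s^2}$ and correlation $\rho(R)/(1+s^2)$. The threshold and the two coefficients of this correlation are a smooth, locally invertible function of $(t_0,s,\lambda)$.

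The cell probabilities are bounded away from zero. They determine the threshold and the correlation, with nonsingular Jacobian, and $R$ is not degenerate. So the probit is a regular parametric model, and its maximum likelihood estimator is asymptotically linear.

Write $\theta_{\rm MTE}(v)=\sum_j\gamma_jv^j$. Then
$$E[A_1Y_2\mid R]=q(R)+\sum_j\gamma_jx_j(R).$$
The regressors are bounded. They are continuously differentiable in $(t_0,s,\lambda)$ near the true value, uniformly over $R\le\bar r$.

It remains to check that the regressors are linearly independent. Suppose that $\sum_j\delta_jx_j$ equals a polynomial on the support of $R$, and put
$$g(l)=\int_0^{\pi(l)}\sum_j\delta_jv^j\,dv.$$
By (S1), $\pi_kg_k=0$ for all large $k$. Here $\pi_1>0$, and $\pi\ne\pi^\dagger$ because $t_0\ne0$. Lemma 1 shows that $g$ is constant, so every $\delta_j$ is zero. The powers of $R$ are linearly independent because the support of $R$ is infinite.

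The population Gram matrix is thus nonsingular. The least squares coefficients are a smooth function of sample moments and the probit estimates, so a first-order expansion and the central limit theorem give the result. ∎

## Proof of Proposition 3

Let $T\sim N(t_0,s^2)$, and let $t_v$ be its $v$-quantile. Take $Y(0)=0$ and $Y(1)\in\{-1,1\}$, with $E[Y(1)\mid T]=g(T)$. For $\omega\ge1$, compare the two admissible choices
$$g\equiv0\qquad\text{and}\qquad g(t)=\omega^{-k}\cos\{\omega(t-t_v)\}.$$
Their MTEs at $v$ differ by $\omega^{-k}$.

Given $R=r$, the data from one pair take nine values. When $g\equiv0$, their probabilities are bounded below uniformly in $r$. Under the second choice, each probability changes by a sum of at most three terms. Each term is a bounded multiple of the expectation of $I\{A_1=a_1,A_2=a_2\}$ times one of $g(T_1)$, $g(T_2)$ and $g(T_1)g(T_2)$.

Condition on $(L_1-T_1,L_2-T_2)$, which determines both treatments. Then $(T_1,T_2)$ is Gaussian with covariance $(s^{-2}I+\Sigma^{-1})^{-1}$, where $\Sigma$ is the covariance of the liabilities. Since $r\le\bar r<1$, the eigenvalues of this matrix are at least some $\kappa>0$. By the formula for the Gaussian characteristic function, each of the three terms is $O(e^{-\kappa\omega^2/2})$.

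The chi-squared divergence for one pair is therefore $O(e^{-\kappa\omega^2})$. Choose $\omega^2=2\kappa^{-1}\log n$. The total variation distance between the two laws of the sample then tends to zero. Le Cam's two-point inequality bounds the minimax error below by a constant times $\omega^{-k}$. ∎
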